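\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[noend,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\tO}{\tilde{\mathcal O}}

\title{A Rate-Optimal Polynomial-Time Algorithm for Adversarial\\ Markov Decision Processes with Drifting Transitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the regret rate attainable {\em in polynomial time} in episodic Markov Decision Processes (MDPs) with adversarial losses, bandit feedback, and an unknown transition kernel that drifts. If the kernel has total variation $\Delta$ over $K$ episodes, the best known efficient algorithms have regret of order $\Delta^{1/3}K^{2/3}$. We give an algorithm, {\em Hold-Q}, that holds the latest on-policy return as its Q-value, offsets the drift with an extra bonus, and explores using virtual queues. Given a budget for $\Delta+\Lambda$, its regret is $\tO\big(H^3S^2A\sqrt{(H+\Delta+\Lambda)K}\big)$ against every policy sequence of path length $\Lambda$, with high probability and against an adaptive adversary.\footnote{{\bf Notation:} $\tO$ hides logarithmic factors, $[H]=\{1,\dots,H\}$, and $(y)^+=\max\{y,0\}$. The letter $C$ denotes an absolute constant that may change from line to line.} Here $S$, $A$ and $H$ count the states, the actions and the steps of an episode. We also prove that if learning parity with noise is hard, no polynomial-time algorithm improves on the exponents of $\sqrt{\Delta K}$, even against a fixed policy and with the kernels revealed. Finally, for a fixed kernel, a model-free version with $\mathcal O(HSA)$ memory has regret $\tO(H^3\sqrt{SAK})$ against an adaptive adversary.
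\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent that runs for a long time sees both its objective and its dynamics change. Prices and demands can change abruptly from one day to the next. The dynamics usually change gradually, as equipment wears or as other agents adjust their behavior. A natural model is an MDP with adversarial losses and a transition kernel of bounded total variation. Online MDPs were introduced in \cite{EKM09}, and changing transitions were already considered in \cite{YM09}.

The two extremes are well understood. For a {\em fixed} unknown kernel, $\sqrt K$ regret is attainable efficiently under bandit feedback \cite{JJLSY20,LWL21}, and recent work has made the leading term tight \cite{KNCD26,LRCM26,LT26,Z26}. For {\em arbitrary} kernels, sublinear regret is as hard as agnostically learning parities \cite{ABKSS13}.

In between, the known efficient algorithms pay $\Delta^{1/3}K^{2/3}$. The algorithm of \cite{JLRCWL23} has regret of order $\sqrt K$ plus the total deviation from one fixed kernel. Restarting it every $W$ episodes gives $K/\sqrt W+W\Delta$, which is $\Delta^{1/3}K^{2/3}$ for the best $W$. MetaCURL \cite{MBGO24} has regret of order $\sqrt{\Lambda K}+\Delta^{1/3}K^{2/3}$ under gradual drift, where $\Lambda$ is the path length of the comparator. It allows convex objectives and needs no knowledge of $\Delta$. However, it assumes full information and dynamics that are known up to exogenous noise, and it leaves dynamics that require exploration for future work.

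The exponent $2/3$ has a common source. A kernel estimated from the last $W$ episodes has error about $W^{-1/2}+W\Delta/K\gtrsim(\Delta/K)^{1/3}$, and this error is paid in every episode. The rate is tight against the optimal policy of each episode \cite{BGZ14,MZZSB21}, but that comparator switches very often. Against a fixed or slowly moving comparator, the best rate achievable in polynomial time has remained open.

\begin{table}[t]
\caption{Polynomial-time algorithms for adversarial losses and drifting transitions. Here $\Delta\ge1$, and logarithms and polynomial factors in $S,A,H$ are omitted.}\label{tab:main}
\centering\small
\begin{tabular}{lllll}
\toprule
Algorithm & Feedback & Kernel & Comparator & Regret\\
\midrule
\cite{JLRCWL23} with restarts & bandit & unknown & fixed & $\Delta^{1/3}K^{2/3}$\\
MetaCURL \cite{MBGO24} & full & known up to noise & path length $\Lambda$ & $\sqrt{\Lambda K}+\Delta^{1/3}K^{2/3}$\\
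\midrule
Hold-Q (Theorem \ref{thm:main}) & bandit & unknown & path length $\Lambda$ & $\sqrt{(\Delta+\Lambda)K}$\\
Lower bound (Theorem \ref{thm:lower}) & full & revealed & fixed & $\sqrt{\Delta K}$ (Assumption \ref{as:lpn})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main Contributions}
We show that the answer is $\sqrt{\Delta K}$; see Table \ref{tab:main}. In particular, a kernel that changes completely over the learning horizon is compatible with $\sqrt K$ regret in polynomial time.

Our first ingredient has parallels in Triple-Q, the algorithm of Wei, Liu and Ying for constrained MDPs \cite{WLY21}. Its environment is stationary, but its Q-tables chase a target that moves with a virtual queue. Triple-Q handles this motion without a model. It updates its tables on-policy with a learning rate that forgets quickly. It preserves optimism with an extra bonus as large as the motion of the target. It then controls cumulative errors by a Lyapunov-drift argument. We apply the idea of an extra bonus to motion caused by the environment, with learning rate one and a bonus in every episode. The resulting Q-values are poor estimates in any single episode, but their {\em sums} over all intervals are accurate enough for the policy update.

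This argument needs visit probabilities to change slowly in a {\em relative} sense, which a total variation budget does not guarantee for rare transitions. Our second ingredient labels each transition with the order of magnitude of its probability, and separates trajectories according to their rarest transition.

We use several further ideas from the literature. Waiting times serve as importance weights in geometric resampling \cite{NB16}. For a fixed kernel and oblivious losses, \cite{KNCD26} takes these waiting times from future episodes, and \cite{LRCM26} normalizes by visit counts instead. Optimism through a multiplicative discount inside sampled returns appears in \cite{LRCM26}, and bonuses for policy optimization were developed in \cite{LWL21}. A bonus that grows with the time since the last visit goes back to \cite{Sut90}. Bounding a weighted regret by the variation of its weights follows \cite{FYWX20,ELSKM23}. Our lower bound uses the parity automaton of \cite{ABKSS13}, with a weak loss signal so that few changes of the kernel suffice.

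\section{Problem Formulation}
The MDP has a state space of size $S$, an action space of size $A\ge2$, horizon $H$, and a fixed initial state $x_1$. There are $K\ge2$ episodes. Before episode $k$, an adversary who knows the entire past chooses, for each $(h,x,a)$, the joint law of a loss $\hat\ell\in[0,1]$ and a next state. We denote the mean loss by $\ell_{k,h}(x,a)$ and the law of the next state by $P_{k,h}(\cdot|x,a)$. At step $h$ the agent is in state $x_{k,h}$, takes action $a_{k,h}$, and observes only a fresh draw $(\hat\ell_{k,h},x_{k,h+1})$ from this law. Let $\mathcal F_k$ contain everything before the first step of episode $k$, including the adversary's choice, and let $\E_k=\E[\,\cdot\,|\mathcal F_k]$.

With $P_{K+1}=P_K$, the drift is measured by
$$\rho_k=\sum_{h=1}^H\max_{x,a}\|P_{k+1,h}(\cdot|x,a)-P_{k,h}(\cdot|x,a)\|_1,\qquad \Delta=\sum_{k=1}^K\rho_k .$$
The losses may vary without restriction. A comparator is a sequence $\mu=(\mu_1,\dots,\mu_K)$ of Markov policies, and its path length is
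$$\Lambda(\mu)=\sum_{k<K}\sum_{h=1}^H\max_x\|\mu_{k+1,h}(\cdot|x)-\mu_{k,h}(\cdot|x)\|_1 .$$
Let $V_k^{\mu_k}$ be the expected total loss of $\mu_k$ in the MDP of episode $k$. We define
$$\Reg(\mu)=\sum_{k=1}^K\Big(\sum_{h=1}^H\hat\ell_{k,h}-V_k^{\mu_k}\Big).$$
The case $\Lambda(\mu)=0$ is the usual regret against a fixed policy. An algorithm is polynomial-time if it runs in time polynomial in $S,A,H,K$.

Our lower bound uses the standard decisional assumption on learning parity with noise (LPN) \cite{BFKL93}. The upper bounds are unconditional.
\begin{assumption}[LPN]\label{as:lpn}
Let $s\in\{0,1\}^n$ be uniform and let $M$ be any polynomial in $n$. Consider $M$ samples $(v_t,\langle v_t,s\rangle\oplus\zeta_t)$, where the inner product is modulo $2$, the $v_t\in\{0,1\}^n$ are uniform, and $\zeta_t\sim\mathrm{Bernoulli}(1/4)$, all independently. No randomized polynomial-time algorithm distinguishes them from $M$ independent uniform elements of $\{0,1\}^{n+1}$ with non-negligible advantage.
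\end{assumption}

\section{Hold-Q}
Policy optimization runs one online learner at each state. That learner is accountable for all $K$ episodes, but it sees a return for an action only with some probability $q$. The usual remedy is to divide the return by an estimate of $q$, and this is where the error in the kernel enters. Hold-Q never estimates $q$. It relies on the following ideas.
\begin{itemize}
\item {\bf Learning rate one.} A Q-value is overwritten by the latest return and is then used in every policy update until the next visit. A return is therefore counted about $1/q$ times. The bias depends only on how much $q$ changes during the wait.

\item {\bf An extra bonus in every episode.} All Q-values, which are losses, are multiplied by $\exp(-3\gamma)$ after each episode. This outweighs a relative change of $q$ of order $\gamma$ per episode.

\item {\bf Virtual queues.} Each transition has a queue $Z$ that receives one job per episode and is emptied when the transition occurs. The return through that transition is multiplied by $\exp(-\beta Z)$, which draws the agent toward transitions that it has neglected.

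\item {\bf Labels and levels.} Each {\em edge} $e=(h,x,a,x')$ has a {\em label} $p(e)$, a power of two that roughly tracks $P_k(e):=P_{k,h}(x'|x,a)$. The {\em level} of a partial trajectory is the smallest label on it, or $1$ if it has no edge. Tables are indexed by {\em nodes} $z=(h,x,p)$, where $p$ is the level. At level $p$ the relative drift is about $\rho_k/p$, but a policy reaches that level with probability only about $HSp$. The two factors of $p$ cancel.
\end{itemize}

Labels are maintained by consecutive {\em tests}. A test for $e=(h,x,a,x')$ counts the visits $n$ to $(h,x,a)$ and the traversals $N$ of $e$ since the test began, over all levels. The following rule is applied after each episode.
\begin{quote}
If $N=8m$, the test ends and $p(e)$ is doubled. Otherwise, if $n=m/p(e)$, the test ends, and $p(e)$ is halved in case $N\le m/8$. When a test ends, a new one begins with the next episode.
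\end{quote}
A label equal to $1$ cannot be doubled, and a label $p$ can be halved only if $m/p\le K$. Hence all labels and levels lie in $\mathcal L=\{2^{-j}:0\le j\le\log_2K\}$, and $|\mathcal L|\le\iota$ for the value of $\iota$ in Algorithm \ref{alg}. The algorithm stores $\tO(HS^2A)$ numbers and uses $\tO(HS^2A)$ arithmetic operations per episode.

\begin{algorithm}[ht]
\caption{Hold-Q}\label{alg}
Input $\gamma\in(0,\frac1{10}]$ and $\delta\in(0,1)$. Set $\eta=\frac{\gamma}{8H^2}$, $\beta=15H\gamma$, $\iota=\lceil3\ln\frac{2HSAK}{\delta}\rceil$, $m=16\iota$\;
Initialize $\pi(a|z)\leftarrow\frac1A$, $Q(z,a)\leftarrow0$, $Z(z,a,x')\leftarrow1$ and $p(e)\leftarrow1$ everywhere\;
\For{episode $k=1,\dots,K$}{
$p_1\leftarrow1$\;
\For{$h=1,\dots,H$}{
Set $z_h=(h,x_h,p_h)$, draw $a_h\sim\pi(\cdot|z_h)$, and observe $\hat\ell_h$ and $x_{h+1}$\;
$p_{h+1}\leftarrow\min\{p_h,\,p(h,x_h,a_h,x_{h+1})\}$\;}
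$G_{H+1}\leftarrow0$\;
\For{$h=H,\dots,1$}{
$d_h\leftarrow\exp(-\beta Z(z_h,a_h,x_{h+1}))$, \ $Y_h\leftarrow d_h(\hat\ell_h+G_{h+1})$, \ $G_h\leftarrow Y_h+d_h$\;}
For all $(z,a)$: $\pi(a|z)\leftarrow\max\{\frac1{AK},\,c_z\,\pi(a|z)\exp(-\eta Q(z,a))\}$, where $c_z$ normalizes $\pi(\cdot|z)$\;
Set $Q(z_h,a_h)\leftarrow Y_h$ for $h\in[H]$, then multiply every entry of $Q$ by $\exp(-3\gamma)$\;
Set $Z(z_h,a_h,x_{h+1})\leftarrow0$ for $h\in[H]$, then add $1$ to every entry of $Z$\;
Update the tests and the labels\;}
\end{algorithm}

Our two main results are the following.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, Hold-Q satisfies, simultaneously for all comparators $\mu$,
$$\Reg(\mu)\le CH^3S^2A\left(\frac{\iota^3\,(H+\Delta+\Lambda(\mu))}{\gamma}+\iota\gamma K\right).$$
In particular, for a budget $\Gamma$ and $\gamma=\min\{\frac1{10},\iota\sqrt{\Gamma/K}\}$, on the same event
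$$\Reg(\mu)\le CH^3S^2A\,\iota^2\sqrt{\Gamma K}\qquad\text{whenever } H+\Delta+\Lambda(\mu)\le\Gamma .$$
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose Assumption \ref{as:lpn} holds. Fix a polynomial-time algorithm and integers $1\le i<j$. For all large $n$ there is an oblivious instance with $S=A=2$, $H=n+1$, $K=n^j$ and $\Delta\le2n^{i+1}$ on which the expected regret against some fixed policy is at least $\sqrt{n^iK}/192$. This holds even if the algorithm is told the bound on $\Delta$, sees $P_k$ before episode $k$, and sees all of $\ell_k$ afterwards.

Consequently, for any $\theta\in(0,1)$ and $\kappa>0$, no polynomial-time algorithm has expected regret at most $\mathrm{poly}(S,A,H)\,K^{(1+\theta)/2-\kappa}$ against fixed policies on all instances with $\Delta\le K^\theta$.
\end{theorem}

\begin{remark}
The term $\sqrt{\Lambda K}$ is necessary for every algorithm, by the classical argument for tracking experts. Take $S=H=1$ and two actions, give loss one to a uniformly random action in each episode, and compare with the better action on each of $M$ equal segments. Then $\Lambda\le2M$, and the expected regret is at least $\sqrt{MK/8}$ by Khintchine's inequality. So $\sqrt{\Gamma K}$ is the minimax rate in $(\Gamma,K)$ without any assumption.

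The obstacle in Theorem \ref{thm:lower} is computational. With kernels and losses revealed, exponential weights over all $A^{SH}$ deterministic policies has $\sqrt K$ regret for every $\Delta$.
\end{remark}

\section{Proof of the Main Theorems}
\subsection{Notation}
A subscript $k$ on $\pi,Q,Z$ or $p(e)$ denotes its value at the beginning of episode $k$. We put $R=2H$, so that all $Y_{k,h}$, $G_{k,h}$ and $Q_k$ lie in $[0,R]$. We write $y\approx_s y'$ if $\exp(-s)y'\le y\le\exp(s)y'$. The letter $J$ denotes an interval of episodes. By Lemma \ref{le:omd} in the appendix,
\begin{equation}\label{eq:slow}
\pi_{k+1}(a|z)\approx_{\gamma/(4H)}\pi_k(a|z).
\end{equation}
For $z=(h,x,p)$ and $e=(h,x,a,x')$, let $z^+=(h+1,x',\min\{p,p_k(e)\})$ and
$$d_k(z,a,x')=\exp(-\beta Z_k(z,a,x')),\quad \bar d_k(z,a)=\max_{x'}d_k(z,a,x'),\quad d_k(e)=\max_{p\in\mathcal L}d_k((h,x,p),a,x').$$
Set $U_k=0$ at step $H+1$. Going backward in $h$, define
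\begin{gather*}
F_k(z,a)=\E\big[d_k(z,a,x')(\hat\ell+U_k(z^+))\big],\qquad D_k(z,a)=\E\big[d_k(z,a,x')\big],\\
U_k(z)=\sum_a\pi_k(a|z)\big(F_k(z,a)+D_k(z,a)\big),
\end{gather*}
where the expectations are over one draw $(\hat\ell,x')$ from the law at $(h,x,a)$ in episode $k$. The tables are frozen during an episode, so the nodes form a Markov chain. Thus $U_k(z_1)=\E_kG_{k,1}$ for $z_1=(1,x_1,1)$. Likewise, $F_k(z,a)$ is the mean of $Y_{k,h}$ given $\mathcal F_k$ and any partial trajectory that ends in $(z,a)$. Note that $0\le U_k\le R$, $0\le F_k\le R\bar d_k$ and $D_k\le\bar d_k$. The {\em local regret} is
$$g_k(z,a)=U_k(z)-1-F_k(z,a).$$

We apply the concentration bounds of Lemma \ref{le:conc} on all intervals, to each edge and to $A+2$ sequences per node, and once to $G_{k,1}$. These are fewer than $8HS^2AK^3$ inequalities, and each fails with probability at most $\exp(-\iota)$. They all hold with probability at least $1-\delta$, and we work on this event.

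\subsection{Regret}
\subsubsection{Outline of the Regret Analysis}
We split the regret as
\begin{equation}\label{eq:split}
\Reg(\mu)=\sum_k\Big(\sum_h\hat\ell_{k,h}+H-U_k(z_1)\Big)+\sum_k\Big(U_k(z_1)-H-V_k^{\mu_k}\Big).
\end{equation}
\begin{itemize}
\item {\bf Step 1:} The first sum is the price of optimism. Lemma \ref{le:price} bounds it using the fact that a queue cannot serve more jobs than it receives.
\item {\bf Step 2:} At a node whose visit probabilities change slowly, a Lyapunov-drift inequality (Lemma \ref{le:drift}) compares the sums of $Q_k$ and $F_k$ in both directions (Lemmas \ref{le:opt} and \ref{le:est}). This bounds the local regret under any slowly varying weights (Lemma \ref{le:local}).
\item {\bf Step 3:} Lemmas \ref{le:labels} and \ref{le:smooth} show that the exceptions to slow change at level $p$ have total size about $\Delta/p$.
\item {\bf Step 4:} We bound the second sum in \eqref{eq:split} by a weighted sum of local regrets in which level $p$ has weight proportional to at most $p$.
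\end{itemize}

\subsubsection{Detailed Proof}
We begin with the price of optimism.
\begin{lemma}\label{le:price}
If there are $N_Z$ virtual queues, the first sum in \eqref{eq:split} is at most $30H^2N_Z\gamma K+R\gamma K+R\iota/\gamma$.
\end{lemma}
\begin{proof}
Since $G_{k,h}=d_{k,h}(\hat\ell_{k,h}+1+G_{k,h+1})$, telescoping gives
$$\sum_h\hat\ell_{k,h}+H-G_{k,1}=\sum_h(1-d_{k,h})(\hat\ell_{k,h}+1+G_{k,h+1})\le R\beta\sum_hZ_k(z_{k,h},a_{k,h},x_{k,h+1}).$$
The lengths of one queue in the episodes where it is emptied add up to at most $K$. So the right side sums over $k$ to at most $R\beta N_ZK=30H^2N_Z\gamma K$. Lemma \ref{le:conc}(a) with $b=R/\gamma$ gives $\sum_k(G_{k,1}-U_k(z_1))\le R\gamma K+R\iota/\gamma$.
\end{proof}

The next definition makes slow change precise. It allows some visits to be disregarded, at a cost recorded in a sequence $\sigma$.
\begin{definition}\label{def:smooth}
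Let $\sigma=(\sigma_k)$ be a nonnegative random sequence and let $z$ be a node at step $h$. Suppose that $I_k(a)\le\mathbb I\{(z_{k,h},a_{k,h})=(z,a)\}$ are indicators determined by $\mathcal F_k$ and the trajectory of episode $k$ up to $a_{k,h}$. Put $q_k(a)=\E_kI_k(a)$. We call $z$ {\em $\sigma$-smooth} if these indicators can be chosen so that, whenever $\sigma_k<1$, the following hold for all $a$:
\begin{itemize}
\item[(i)] $I_k(a)=\mathbb I\{(z_{k,h},a_{k,h})=(z,a)\}$;
\item[(ii)] $q_{k+1}(a)+\omega\approx_{3\gamma/4+\sigma_k}q_k(a)+\omega$ for all $\omega\ge\gamma$.
\end{itemize}
\end{definition}
Here $q_{K+1}$ refers to a fictitious extra episode. In Lemmas \ref{le:drift}--\ref{le:local} we fix a $\sigma$-smooth node $z$, and we write $\sigma(J)=\sum_{k\in J}\sigma_k$ and $\mathcal E(J)=(2+\iota+\sigma(J))/\gamma$.

The Q-values and the discounts obey recursions of the same form, so one drift inequality covers both. Let $(X_k(a),Y_k,r,\theta)$ be either
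$$\big(Q_k(z,a),\,Y_{k,h},\,R,\,3\gamma\big)\qquad\text{or}\qquad\big(\bar d_k(z,a),\,1,\,1,\,\beta\big).$$
In both cases $0\le\exp(\theta)X_k(a)\le r$ for all $k$. By (i), whenever $\sigma_k<1$,
\begin{equation}\label{eq:rec}
\exp(\theta)X_{k+1}(a)=X_k(a)+I_k(a)(Y_k-X_k(a)).
\end{equation}
Let $u_k$ be either $\pi_k(\cdot|z)$ or a fixed point mass, and let $\omega\ge\gamma$. Define the Lyapunov function and its increment by
$$\Phi_k=\sum_a\frac{u_k(a)X_k(a)}{q_k(a)+\omega},\qquad \xi_k=\sum_a\frac{u_k(a)I_k(a)(Y_k-X_k(a))}{q_k(a)+\omega}.$$

\begin{lemma}\label{le:drift}
For every interval $J$,
$$(\theta-\gamma)\sum_{k\in J}\Phi_k-\frac r\gamma(2+\sigma(J))\ \le\ \sum_{k\in J}\xi_k\ \le\ (\exp(\theta+\gamma)-1)\sum_{k\in J}\Phi_k+\frac r\gamma(2+\sigma(J)).$$
\end{lemma}
\begin{proof}
Both $\Phi_k+\xi_k$ and $\exp(\theta)\Phi_{k+1}$ lie in $[0,r/\gamma]$. If $\sigma_k<1$, then \eqref{eq:slow}, \eqref{eq:rec} and (ii) give $\exp(\theta)\Phi_{k+1}\approx_{\gamma+\sigma_k}\Phi_k+\xi_k$. Using $\exp(-\sigma_k)\ge1-\sigma_k$, we obtain
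$$\exp(\theta-\gamma)\Phi_{k+1}-\frac{r\sigma_k}\gamma\ \le\ \Phi_k+\xi_k\ \le\ \exp(\theta+\gamma)\Phi_{k+1}+\frac{r\sigma_k}\gamma .$$
If $\sigma_k\ge1$, both inequalities follow from the range alone. Now sum over $J$. Replacing $\sum_J\Phi_{k+1}$ by $\sum_J\Phi_k$ changes either side by at most $\exp(\gamma)r/\gamma\le2r/\gamma$. Finally, $\exp(\theta-\gamma)-1\ge\theta-\gamma$.
\end{proof}

Put $t_k(a)=\gamma/(q_k(a)+\omega)$. In the next two proofs we drop the arguments $k,z,a$, so that $\gamma\Phi=\sum_autX$. In the case $X=Q$, we have $|\xi|\le R/\gamma$ and $(Y-Q)^2\le R(Y+Q)$, and at most one $I(a)$ is nonzero. Therefore
\begin{equation}\label{eq:mom}
\E_k\xi=\sum_au\,\frac q{q+\omega}(F-Q),\qquad \frac\gamma R\,\E_k\xi^2\le\sum_aut\,\frac q{q+\omega}(F+Q).
\end{equation}
We first show that the extra bonus makes the Q-values optimistic in sum.

\begin{lemma}\label{le:opt}
For all $a$ and $J$, $\ \sum_{k\in J}Q_k(z,a)\le\sum_{k\in J}F_k(z,a)+R\,\mathcal E(J)$.
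\end{lemma}
\begin{proof}
Take $X=Q$ and $\omega=\gamma$, and let $u$ be the point mass at $a$. Then $q/(q+\omega)=1-t$ and $(\theta-\gamma)\Phi=2tQ$. The left inequality of Lemma \ref{le:drift}, Lemma \ref{le:conc}(a) and \eqref{eq:mom} give
\begin{align*}
\sum_J2tQ&\le\sum_J\big[(1-t)(F-Q)+t(1-t)(F+Q)\big]+R\,\mathcal E(J)\\
&=\sum_J\big[(1-t^2)F-(1-t)^2Q\big]+R\,\mathcal E(J).
\end{align*}
The claim follows because $2t+(1-t)^2\ge1$ and $F,Q\ge0$.
\end{proof}

In the other direction, the Q-values of rarely visited pairs are too small. The next lemma shows that the virtual queues make up for this.

\begin{lemma}\label{le:est}
For all $J$, $\ \sum_{k\in J}U_k(z)\le\sum_{k\in J}\big(1+\sum_a\pi_k(a|z)Q_k(z,a)\big)+2R\,\mathcal E(J)$.
\end{lemma}
\begin{proof}
Take $u=\pi$ and $\omega=6\gamma$, so that $q/(q+\omega)=1-6t\in[0,1]$. Unmarked sums below run over $k\in J$ and all $a$.

First let $X=Q$. Lemma \ref{le:conc}(a) and \eqref{eq:mom} give
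$$\sum_J\xi\ge\sum u\big[(1-6t)(F-Q)-t(F+Q)\big]-\frac{R\iota}\gamma=\sum u\big[(1-7t)F-(1-5t)Q\big]-\frac{R\iota}\gamma .$$
Since $\exp(4\gamma)-1\le5\gamma$ for $\gamma\le1/10$, Lemma \ref{le:drift} gives $\sum_J\xi\le5\sum utQ+R(2+\sigma(J))/\gamma$. Hence
\begin{equation}\label{eq:est1}
\sum uF\le\sum uQ+7\sum utF+R\,\mathcal E(J).
\end{equation}
Now let $X=\bar d$. Then $0\le\xi\le1/\gamma$, $\E_k\xi=\sum_au(1-6t)(1-\bar d)$ and $\gamma\,\E_k\xi^2\le\sum_aut(1-\bar d)$. So Lemma \ref{le:conc}(a) gives $\sum_J\xi\le\sum u(1-\bar d)+\iota/\gamma$. Since $\beta-\gamma\ge7R\gamma$, the left inequality of Lemma \ref{le:drift} yields
$$7\sum utF\le7R\sum ut\bar d\le\sum u(1-\bar d)+\mathcal E(J)\le\sum u(1-D)+\mathcal E(J).$$
Substitute this into \eqref{eq:est1} and use $U=\sum_au(F+D)$.
\end{proof}

\begin{lemma}\label{le:local}
For all nonnegative weights $w_1,\dots,w_K$, which may depend on the entire run, and all $a$,
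$$\sum_kw_k\,g_k(z,a)\le\sum_kw_k\Big(\frac\gamma2+\frac{3R\sigma_k}\gamma\Big)+\frac{20H^2\iota}{\gamma}\,\mathrm{TV}(w),\qquad \mathrm{TV}(w):=w_1+\sum_{k<K}|w_{k+1}-w_k|.$$
\end{lemma}
\begin{proof}
Apply Lemmas \ref{le:est}, \ref{le:omd} and \ref{le:opt} in this order. Since $\eta R^2=\gamma/2$ and $\iota\ge6$, every interval satisfies
$$\sum_{k\in J}\Big(g_k(z,a)-\frac\gamma2-\frac{3R\sigma_k}\gamma\Big)\le\frac\iota\eta+R+\frac{3R(2+\iota)}\gamma\le\frac{20H^2\iota}\gamma .$$
For $y>0$, apply this to each maximal interval of $\{k:w_k>y\}$ and integrate over $y$. The number of these intervals integrates to $w_1+\sum_k(w_{k+1}-w_k)^+\le\mathrm{TV}(w)$.
\end{proof}

We turn to the labels. Let $\Delta_e=\sum_k|P_{k+1}(e)-P_k(e)|$. There are $HS^2A$ edges, and $\sum_e\Delta_e\le SA\Delta$. A label can stay wrong for a long time if its edge is seldom tried. Parts (b) and (c) below limit the effect of labels that are too large and too small, respectively.

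\begin{lemma}\label{le:labels}
For every edge $e$ and every $p\in\mathcal L$:
\begin{itemize}
\item[(a)] The label of $e$ moves between $p$ and $p/2$ at most $1+\Delta_e/p$ times. Hence at most $\iota+2\Delta_e/p$ of its changes involve a label that is at least $p$.
\item[(b)] The edge is traversed at most $8m(1+\iota+66\Delta_e/p)$ times in episodes with $p_k(e)\ge p$ and $P_k(e)<p/64$.
\item[(c)] With $\epsilon_k(e)=(P_k(e)-17p_k(e))^+$, we have $\sum_k\epsilon_k(e)d_k(e)\le(8m+1)\big(1+(\iota+1)\Delta_e\big)/\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a finished test with label $p'$ and counts $n,N$. Let $\nu$ be the sum of $P_k(e)$ over its $n$ visits. Lemma \ref{le:conc}(b) gives $(N-\iota)/2\le\nu\le2N+2\iota$. Also $n\le m/p'$, with equality if the test does not end in a doubling. Comparing with the average $\nu/n$ and using $m=16\iota$, we find that the test contains an episode with
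\begin{center}
\begin{tabular}{ll}
$P_k(e)\ge3p'$ if the label is doubled, & $P_k(e)\le17p'$ if it is not doubled,\\
$P_k(e)\le p'/2$ if the label is halved, & $P_k(e)\ge p'/32$ if it is not halved.
\end{tabular}
\end{center}

(a) The moves between $p$ and $p/2$ alternate in direction, starting with a halving. Their tests alternately contain episodes with $P_k(e)\le p/2$ and with $P_k(e)\ge3p/2$. So each move after the first uses variation at least $p$. Summing over the labels that are at least $p$ gives the second claim.

(b) A test contains at most $8m$ traversals, so we count the tests that have label at least $p$ and contain an episode with $P_k(e)<p/64$. At most one is unfinished. By (a), at most $\iota+2\Delta_e/p$ end in a halving. Each remaining one also contains an episode with $P_k(e)\ge p/32$, so there are at most $64\Delta_e/p$ of those.

(c) We have $d_k(e)=\exp(-\beta(k-k'))$, where $k'<k$ is the last episode that traversed $e$, or $0$ if there is none. The traversals split a test $\mathcal T$ into at most $8m+1$ runs, and $d_k(e)$ sums to at most $1/\beta$ on each. It remains to bound $\sum_{\mathcal T}\epsilon(\mathcal T)$, where $\epsilon(\mathcal T)=\max_{k\in\mathcal T}\epsilon_k(e)$.

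The unfinished test contributes at most $1$. A finished test without a doubling contains an episode with $\epsilon_k(e)=0$, so $\epsilon(\mathcal T)$ is at most the variation of $P_k(e)$ within $\mathcal T$. These tests contribute at most $\Delta_e$. If $\mathcal T$ doubles $p'$ to $2p'$, consider the preceding halving from $2p'$ to $p'$. Its test contains an episode with $P_k(e)\le p'$, so $\epsilon(\mathcal T)$ is at most the variation from that episode to the end of $\mathcal T$. For fixed $p'$ these periods are disjoint. Hence the doublings contribute at most $\iota\Delta_e$.
\end{proof}

\begin{lemma}\label{le:smooth}
For each $p\in\mathcal L$ there is a sequence $\sigma^p$ such that all nodes of level $p$ are $\sigma^p$-smooth and
$$\sum_k\sigma^p_k\le C\iota^2\big(HS^2A+SA\Delta/p\big).$$
\end{lemma}
\begin{proof}
Fix $p$. For the analysis only, give each edge a status in each episode. It is {\em solid} if $P_k(e)\ge p/64$ and {\em weak} if $P_k(e)<p/128$. Otherwise it keeps its previous status, which is weak before the first episode. The status is $\mathcal F_k$-measurable and changes at most $1+128\Delta_e/p$ times.

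Call episode $k$ {\em exceptional} if one of the following happens:
\begin{itemize}
\item it traverses a weak edge whose label is at least $p$;
\item some status differs between episodes $k$ and $k+1$;
\item some label changes at its end, and the old or the new value is at least $p$.
\end{itemize}
Put $\sigma_k^p=\mathbb I\{k\text{ is exceptional}\}+128\rho_k/p$. Summing Lemma \ref{le:labels}(a), Lemma \ref{le:labels}(b) and the number of status changes over all edges gives the stated bound.

We now check smoothness, which holds on every sample path. Let $z=(h,x,p)$. Let $I_k(a)$ indicate that episode $k$ visits $(z,a)$ and that its first $h-1$ edges are solid. Suppose $\sigma^p_k<1$, so that $k$ is not exceptional. All edges on a path to $z$ have label at least $p$, and (i) follows.

For (ii), $q_k(a)$ is the total probability of the paths $(x_1,a_1,\dots,x,a)$ that have level $p$ and whose $h-1$ edges are solid. This set of paths is the same in episodes $k$ and $k+1$, and so is the sequence of nodes along each path. By \eqref{eq:slow}, the product of the action probabilities on a path changes by at most $\gamma/4$ in logarithm. Each of its edges has probability at least $p/128$ in both episodes, so the product of the edge probabilities changes by at most $128\rho_k/p$ in logarithm. Thus $q_{k+1}(a)\approx_{\gamma/4+\sigma^p_k}q_k(a)$, which implies (ii).
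\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\mu$. For each $k$, consider the following chain on nodes, started at $z_1$. At $z=(h,x,p)$ it draws $a\sim\mu_{k,h}(\cdot|x)$. It then follows the edge $e=(h,x,a,x')$ to $z^+$ with probability
$$\bar P_k(e)=\min\{P_k(e),17p_k(e)\},$$
and it stops with the remaining probability. Let $w_k(z,a)$ be the probability that the chain visits $(z,a)$. Since $\bar P_k\le P_k$, the sum of $w_k((h,x,p),a)$ over $p$ is at most the probability that $\mu_k$ visits $(h,x,a)$ in the true MDP.

We have $P_k=\bar P_k+\epsilon_k$, $d_k\le1$ and $0\le U_k\le R$. Therefore
$$U_k(z)=g_k(z,a)+1+F_k(z,a)\le g_k(z,a)+1+\ell_{k,h}(x,a)+\sum_{x'}\bar P_k(e)U_k(z^+)+R\sum_{x'}\epsilon_k(e)d_k(e).$$
Multiply by $w_k(z,a)$ and sum over $(z,a)$. The terms in $U_k$ telescope, leaving
\begin{equation}\label{eq:pdl}
U_k(z_1)-H-V_k^{\mu_k}\le\sum_{z,a}w_k(z,a)g_k(z,a)+R\sum_e\epsilon_k(e)d_k(e).
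\end{equation}
By Lemma \ref{le:labels}(c), the last term sums over $k$ to at most $C\iota^2(HS^2A+SA\Delta)/\gamma$. We apply Lemma \ref{le:local} to the first term, which requires two bounds on the weights.

{\em Weight of a level.} The chain reaches a level $p<1$ only through an edge with label $p$. At each step, such edges have total probability at most $17Sp$. So the pairs $(z,a)$ of level $p$ have total weight at most $H\min\{1,17HSp\}$, and this also holds for $p=1$. Writing $p(z)$ for the level of $z$, Lemma \ref{le:smooth} gives
\begin{equation}\label{eq:mass}
\sum_{k,z,a}w_k(z,a)\sigma_k^{p(z)}\le\sum_{p\in\mathcal L}H\min\{1,17HSp\}\,C\iota^2\Big(HS^2A+\frac{SA\Delta}p\Big)\le C\iota^3H^2S^2A(1+\Delta).
\end{equation}

{\em Variation of the weights.} Substochastic matrices do not increase $\ell_1$ distances. Hence, at any step, the $\ell_1$ distance between $w_{k+1}$ and $w_k$ is at most the sum over all steps of the largest row changes of the policy and of the node kernel. An edge whose label is unchanged adds at most $|P_{k+1}(e)-P_k(e)|$ to the change of its row. An edge whose label moves between $p$ and $p/2$ adds at most $34p$. By Lemma \ref{le:labels}(a), the moves of $e$ add at most $34\sum_p(p+\Delta_e)\le34(2+\iota\Delta_e)$ over the whole run. Therefore
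\begin{equation}\label{eq:tv}
\sum_{z,a}\mathrm{TV}(w(z,a))\le H\Big(1+\Lambda(\mu)+\Delta+34\sum_e(2+\iota\Delta_e)\Big)\le C\iota HS^2A\,(H+\Delta+\Lambda(\mu)).
\end{equation}

Lemma \ref{le:local} and \eqref{eq:pdl}--\eqref{eq:tv} bound the second sum in \eqref{eq:split} by
$$\frac{\gamma HK}2+\frac{C\iota^3H^3S^2A\,(H+\Delta+\Lambda(\mu))}\gamma .$$
Adding Lemma \ref{le:price} with $N_Z\le\iota HS^2A$ proves the first claim. The event on which we work does not depend on $\mu$. The second claim follows by substitution if $\iota\sqrt{\Gamma/K}\le1/10$, and from $\Reg(\mu)\le HK$ otherwise.
\end{proof}

\subsection{Lower Bound}
\subsubsection{Outline of the Lower Bound Analysis}
Each LPN sample becomes a segment of $T$ episodes with a fixed kernel. The kernel computes a parity of the actions, and the loss favors the sample's last bit by about $1/\sqrt T$. This signal is too weak to reveal the bit within the segment. The policy that plays the secret nevertheless gains about $\sqrt T$ per segment. An algorithm that matches this gain must predict the bit from earlier segments, which is impossible for uniform samples.

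\subsubsection{Detailed Proof}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $M=n^i$ and $T=K/M$. Let $\varepsilon$ be the power of two in $\big(\frac1{48\sqrt T},\frac1{24\sqrt T}\big]$. Given samples $(v_t,y_t)_{t\le M}$, we build an instance with states and actions in $\{0,1\}$ and $x_1=0$. In the $t$th segment of $T$ episodes, the transitions are $x_{h+1}=x_h\oplus v_{t,h}a_h$ for $h\le n$, and the last step leaves the state unchanged. For each episode $k$ of that segment, draw an independent bit $b_k$ that equals $y_t$ with probability $\frac12+\varepsilon$. The loss is $\mathbb I\{x\ne b_k\}$ at step $H=n+1$ and zero at all other steps. Then $\Delta\le2nM$, and the interaction with the algorithm can be simulated in time polynomial in $n$.

Let $\chi_k=1$ if $x_{k,H}=y_t$ and $\chi_k=-1$ otherwise, and let $\bar\chi$ be the average of all $\chi_k$. The noise in $b_k$ is independent of $\chi_k$, so the algorithm's expected total loss is $K(\frac12-\varepsilon\,\E\bar\chi)$.

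Suppose that for infinitely many $n$, the expected regret against every fixed policy is below $\varepsilon K/4$ on every instance of this form. Consider such an $n$.

{\em LPN samples.} The policy $a_h=s_h$ reaches $x_H=\langle v_t,s\rangle$, which equals $y_t$ with probability $3/4$. Its expected total loss is $K(\frac12-\frac\varepsilon2)$. Averaging the regret bound over instances gives $\E\bar\chi\ge1/4$.

{\em Uniform samples.} Here $y_t$ is a fair bit. In segment $t$, the algorithm's information about it consists of at most $T$ of the bits $b_k$. So $\E\chi_k$ is at most the total variation distance between $\mathrm{Bernoulli}(\frac12+\varepsilon)^{\otimes T}$ and $\mathrm{Bernoulli}(\frac12-\varepsilon)^{\otimes T}$. The divergence per bit is $2\varepsilon\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2$. Pinsker's inequality gives $\E\bar\chi\le\sqrt{8T}\,\varepsilon\le1/8$.

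Accepting with probability $(1+\bar\chi)/2$ therefore distinguishes the two cases with advantage at least $1/16$, contrary to Assumption \ref{as:lpn}. Hence, for all large $n$, some instance has expected regret at least $\varepsilon K/4\ge\sqrt{MK}/192$.

For the last statement, suppose the regret is $\mathcal O(H^cK^{(1+\theta)/2-\kappa})$ when $S=A=2$. Choose $j$ so large that $\kappa j>c+2$ and $i:=\lfloor\theta j\rfloor-2\ge1$. Then $\Delta\le2n^{i+1}\le K^\theta$, while the regret is at least $n^{-3/2}K^{(1+\theta)/2}/192$. This is a contradiction for large $n$.
\end{proof}

\section{A Model-Free Version and Markov Games}
Labels are needed only because the adversary may spend its budget unevenly. If the drift in each episode is bounded, they can be removed. In {\em model-free Hold-Q}, all levels equal $1$, there are no tests, and each $(h,x,a)$ has a single virtual queue that is emptied at every visit. The algorithm stores three tables of size $HSA$.

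\begin{theorem}\label{thm:free}
If $\rho_k\le\gamma^2/2$ for all $k$, then with probability at least $1-\delta$, model-free Hold-Q satisfies, for all $\mu$,
$$\Reg(\mu)\le CH^3\left(\frac{\iota\,(1+\Delta+\Lambda(\mu))}\gamma+SA\gamma K\right).$$
\end{theorem}
\begin{proof}
Lemmas \ref{le:price}--\ref{le:local} hold as stated, with $d_k(z,a,x')$ independent of $x'$. Let $I_k(a)$ be the visit indicator. Changing first the kernel and then the policy gives $q_{k+1}(a)\le\exp(\gamma/4)(q_k(a)+\rho_k)$, and the same holds with $q_k$ and $q_{k+1}$ exchanged. Since $\rho_k/\omega\le\gamma/2$ for $\omega\ge\gamma$, every node is smooth with $\sigma=0$.

Let $w_k$ be the true occupancy measure of $\mu_k$. Then \eqref{eq:pdl} holds without its last term, and $\sum_{z,a}\mathrm{TV}(w(z,a))\le H(1+\Delta+\Lambda(\mu))$. Apply Lemma \ref{le:local}, and Lemma \ref{le:price} with $N_Z=HSA$.
\end{proof}

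If $\rho_k\le\rho$ and $\Lambda(\mu)\le\Lambda$, take $\gamma=\max\{\sqrt{2\rho},\sqrt{\iota(1+\Lambda)/(SAK)}\}$. The regret is then
$$\tO\big(H^3\sqrt{SA(1+\Lambda)K}+H^3SA\,K\sqrt\rho\big),$$
a bound that holds trivially when this $\gamma$ exceeds $1/10$.

To our knowledge this is new even for a fixed kernel and a fixed comparator. The known bounds with $\sqrt S$ dependence \cite{TCS25,KNCD26,LRCM26,LT26,Z26} concern oblivious losses, although some of them have a better dependence on $H$. Confidence-set methods such as \cite{JJLSY20} tolerate an adaptive adversary but are linear in $S$, a contrast pointed out in \cite{TCS25} for full information.

Next consider a Markov game in which the loss and the transition also depend on the action of an opponent. Before each episode the opponent chooses a Markov policy $\psi_k$ based on the past. The agent sees neither this policy nor the opponent's actions.

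\begin{corollary}
Suppose $H+\Lambda(\psi)\le\Gamma$. With probability at least $1-\delta$, Hold-Q tuned for $\Gamma$ has regret at most $CH^3S^2A\iota^2\sqrt{\Gamma K}$ against the best fixed Markov policy in hindsight.
\end{corollary}
\begin{proof}
Averaging over the opponent's action gives the model of Section 2. The kernel is linear in $\psi_{k,h}(\cdot|x)$, so $\Delta\le\Lambda(\psi)$. Apply Theorem \ref{thm:main}.
\end{proof}
Against an unrestricted opponent, sublinear regret of this kind requires exponential dependence on $H$ \cite{TWYS21}. The $\sqrt K$ bound of \cite{LLRZ26} is for a weaker benchmark, the empirical Nash value. Slowly changing partners were studied earlier in \cite{RDPS19}, in a cooperative model.

\section{Conclusions}
We showed that $\sqrt{\Delta K}$ regret is attainable in polynomial time for adversarial MDPs with drifting transitions and bandit feedback, and that its exponents cannot be improved in polynomial time if LPN is hard. The upper bound extends to moving comparators and adaptive adversaries. It uses transition probabilities only through their orders of magnitude.

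Three limitations remain. The optimal tuning of Hold-Q requires a budget $\Gamma$. We do not claim that the factor $H^3S^2A$ is tight. For a fixed comparator, our lower bound is conditional and does not restrict algorithms with unlimited computation.

\appendix
\section{Notation Table}
\begin{center}
\begin{tabular}{cl}
\toprule
Notation & Definition\\
\midrule
$\rho_k,\ \Delta,\ \Delta_e$ & Drift after episode $k$, total drift, and total drift of edge $e$\\
$\Lambda(\mu)$ & Path length of the comparator\\
$e,\ p_k(e)$ & An edge $(h,x,a,x')$ and its label\\
$z,\ \mathcal L$ & A node $(h,x,p)$ and the set of levels\\
$Z_k,\ d_k$ & Virtual queue and its discount $\exp(-\beta Z_k)$\\
$Q_k,\ F_k$ & Held return, and mean of a fresh return\\
$U_k,\ g_k$ & Optimistic value of a node, and local regret\\
$q_k,\ \sigma_k$ & Visit probability and cost of exceptions (Definition \ref{def:smooth})\\
$w_k$ & Occupancy measure of the comparator's chain on nodes\\
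$R$ & The range $2H$ of the returns\\
\bottomrule
\end{tabular}
\end{center}

\section{Useful Lemmas}
Both lemmas are standard, and we include the proofs for completeness.

\begin{lemma}\label{le:conc}
Fix an interval $J$. Each of the following four inequalities fails with probability at most $\exp(-\iota)$.
\begin{itemize}
\item[(a)] For $\mathcal F_{k+1}$-measurable $\xi_k$ with $|\xi_k|\le b$, and for either sign,
$$\pm\sum_{k\in J}(\xi_k-\E_k\xi_k)\le\frac1b\sum_{k\in J}\E_k\xi_k^2+b\iota .$$
\item[(b)] $N\le2\nu+\iota$ and $\nu\le2N+2\iota$. Here $N$ counts the traversals in $J$ of a fixed edge $e=(h,x,a,x')$, and $\nu=\sum_{k\in J}\mathbb I\{(x_{k,h},a_{k,h})=(x,a)\}P_k(e)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we have $\E_k\exp(\pm\xi_k/b)\le\exp(\pm\E_k\xi_k/b+\E_k\xi_k^2/b^2)$. Apply Markov's inequality to the resulting exponential supermartingale.

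(b) Given $\mathcal F_k$ and a visit to $(h,x,a)$, the traversal indicator $B$ is Bernoulli with mean $P_k(e)$. So $\E\exp(B)\le\exp(2P_k(e))$ and $\E\exp(-B)\le\exp(-P_k(e)/2)$. It follows that $\exp(N-2\nu)$ and $\exp(\nu/2-N)$ have mean at most one, and Markov's inequality applies again.
\end{proof}

The policy update is exponential weights projected onto a truncated simplex \cite{HW01}.

\begin{lemma}\label{le:omd}
At every node, $\pi_{k+1}(a)\approx_{\eta R}\pi_k(a)$. Moreover, for every action $a$ and interval $J$,
$$\sum_{k\in J}\big(\langle\pi_k,Q_k\rangle-Q_k(a)\big)\le\frac{\ln(AK)}\eta+\eta R^2|J|+R .$$
\end{lemma}
\begin{proof}
Let $\alpha=1/(AK)$, and note that $\pi_k\ge\alpha$ entrywise. The sum $\sum_a\max\{\alpha,c\,\pi_k(a)\exp(-\eta Q_k(a))\}$ is at most $1$ at $c=1$ and at least $1$ at $c=\exp(\eta R)$. So the normalizer lies in $[1,\exp(\eta R)]$, which gives the first claim. In particular, $\langle\pi_k-\pi_{k+1},Q_k\rangle\le\eta R^2$.

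Write $\eta Q_k=\ln c+\lambda+\ln(\pi_k/\pi_{k+1})$, where $\lambda\ge0$ and $\lambda(a')>0$ only if $\pi_{k+1}(a')=\alpha$. For any distribution $u\ge\alpha$ we have $\langle\pi_{k+1}-u,\lambda\rangle\le0$. Hence
$$\eta\langle\pi_{k+1}-u,Q_k\rangle\le\big\langle\pi_{k+1}-u,\ln(\pi_k/\pi_{k+1})\big\rangle\le\mathrm{KL}(u\|\pi_k)-\mathrm{KL}(u\|\pi_{k+1}).$$
Sum over $J$ and use $\mathrm{KL}(u\|\pi_k)\le\ln(AK)$. Finally, let $u$ put mass $1-1/K$ on $a$ and spread the remaining $1/K$ uniformly over all actions. Then $\sum_J\langle u,Q_k\rangle\le\sum_JQ_k(a)+R$.
\end{proof}

\end{document}
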